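\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\title{A Short Proof of Global Chaining Bounds in Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process regression (GPR) is often used to judge how large an unknown function can become. \citet{liu2025} bound the expected supremum by generic chaining, with an explicit constant and with special forms for the RBF and Mat\'ern kernels. Their argument integrates a union bound and then treats each kernel by its own three-point inequality. We give a self-contained proof of about one page that needs none of these steps. The inequality $y\le e^{y-1}$ controls all increments through one random variable of mean at most one. Moving only at even levels or only at odd levels then saves a factor $\sqrt2$, and each kernel bound reduces to a comparison of two distances. We obtain all of their bounds on the expected supremum, with smaller constants. Their intermediate RBF estimate is false for the usual nearest-point chain, and we prove it for the chain used here.
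\end{abstract}

\section{Introduction}

Gaussian process regression (GPR) describes an unknown function by a random one, so questions about worst-case behavior become questions about the supremum of a Gaussian process. Generic chaining \citep{talagrand2014} bounds the expectation of this supremum using only the distance induced by the kernel.

\citet{liu2025} make this bound explicit. Their main result is their Theorem~5, which combines and sharpens their Theorems~2--4. It bounds the expected supremum by $IS$, where $S$ is the cost of a chain and
\begin{equation}\label{eq:I}
I=\int_0^\infty\min\Big(\sum_{n\ge1}2^{2^{n+1}+1}\exp(-v^22^{n-1}),\,1\Big)\,dv .
\end{equation}
It also estimates $S$ for the RBF and Mat\'ern kernels. The proof passes through tail bounds, a family of good events, a union bound and an integration, followed by a separate argument for each kernel. The RBF argument contains an error, and replacing it by the ordinary triangle inequality loses a factor $\sqrt2$.

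We replace this route by two observations. First, a single sum of exponentials dominates every link of the chain, and its mean is found by linearity. This gives the constant $1.9\le I$. Second, a chain need not move at every level. Using the better of the even and the odd levels gains exactly the missing $\sqrt2$, for every kernel at once. Appendix~B contains the entire proof and relies on no cited result.

\section{Background}

\subsection{Gaussian Process Regression}

Throughout, $(X_t)_{t\in T}$ is a centered Gaussian process with kernel $K$ and canonical pseudometric
\[
d(s,t)=\big(\E(X_s-X_t)^2\big)^{1/2}=\big(K(s,s)+K(t,t)-2K(s,t)\big)^{1/2}.
\]
If $d(s,t)>0$, then $g=(X_s-X_t)/d(s,t)$ is standard normal. The only fact we need about such a variable is $\E e^{ug}=e^{u^2/2}$.

\subsection{Chaining}

Put $N_0=1$ and $N_n=2^{2^n}$ for $n\ge1$. We fix nonempty sets $T_n\subseteq T$ such that $T_0=\{t_0\}$, $|T_n|\le N_n$, and each $t\in T$ lies in $T_n$ for all large $n$. These are the assumptions of \citet{liu2025}, who impose the size condition in their proofs and algorithm. They make $T$ countable, so all suprema below are measurable.

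A \emph{chain} assigns to each $t\in T$ a sequence $\pi_n(t)$, with $\pi_0(t)=t_0$ and $\pi_n(t)=t$ for all large $n$, such that for each $n\ge1$
\[
\pi_n(t)\in T_n\qquad\text{or}\qquad\pi_n(t)=\pi_{n-1}(t).
\]
In the second case the chain \emph{pauses}. The usual definition allows only the first case, so ours includes it. The two definitions agree when the sets $T_n$ are nested, as they are in the algorithm of Liu and Kok. For a chain, and for a function $\rho\ge0$ on $T\times T$, write
\[
S=\sup_{t\in T}\sum_{n\ge1}2^{n/2}d(\pi_n(t),\pi_{n-1}(t)),
\qquad
\Gamma(\rho)=\sup_{t\in T}\sum_{n\ge0}2^{n/2}\rho(t,T_n),
\]
where $\rho(t,T_n)=\min_{s\in T_n}\rho(t,s)$.

\section{Related Work}

The sizes $N_n$, the cost $S$ and the bound $\E\sup_tX_t\le LS$ with a universal constant $L$ come from \citet{talagrand2014}. \citet{guedon2024} give a compact account of his proof by a union bound and tail integration, and \citet{dirksen2015} extends it to all moments. It is the simplest earlier proof of this bound that we know, and it is the one \citet{liu2025} follow.

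A second tradition works with integrals of convex functions of the increments. Controlling all increments by one such quantity goes back to \citet{garsia1970}, and is standard in the theory of majorizing measures \citep{fernique1975,bednorz2006}. At a single level it gives the textbook maximal inequality \citep[Section~2.5]{boucheron2013}. Closest to our first step, \citet{chu2023} derive the Fernique--Talagrand bound from a Young-type inequality, a change of measure and couplings. A recent preprint (arXiv:2612.35456, Appendix~C.4) applies one weighted exponential moment bound to the links of all levels in a Dudley-type estimate.

Our first step belongs to this tradition, and we claim no novelty for the principle. We choose the exponentials so that the argument takes a few lines and still improves on $I$. Separating even and odd scales is also a familiar device, though we know of no earlier use of it to lower this constant.

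\section{Upper and Lower Bounds}

We bound $\E\sup_t|X_t-X_{t_0}|$. Since $\E X_{t_0}=0$, this quantity dominates both $\E\sup_tX_t$ and $-\E\inf_tX_t$. We begin with the probabilistic step.

\begin{theorem}[Bound for a Given Chain]\label{thm:chain}
For every chain, $\E\sup_{t\in T}|X_t-X_{t_0}|\le1.9\,S$.
\end{theorem}
\begin{proof}[Proof sketch]
Let $W$ be a sum with one exponential for each signed link, weighted so that $\E W\le1$. The inequality $y\le e^{y-1}$ bounds every link by an affine function of $W$, and the links telescope. The complete proof is in Appendix~B.1.
\end{proof}

Next we choose the chain. Let $p_n(t)$ be a point of $T_n$ nearest to $t$, with $p_n(t)=t$ when $t\in T_n$. The usual \emph{nearest-point chain} is $\pi_n=p_n$. For it, $d(p_n(t),p_{n-1}(t))\le d(t,T_n)+d(t,T_{n-1})$ gives
\begin{equation}\label{eq:usual}
S\le(1+\sqrt2)\,\Gamma(d).
\end{equation}
The \emph{even path} of $t$ moves to $p_n(t)$ at even levels and pauses at odd levels. The \emph{odd path} does the opposite. Both start at $t_0$. The \emph{alternating chain} uses, for each $t$, the path for which the sum defining $S$ is smaller.

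\begin{theorem}[Generic Bound]\label{thm:generic}
The alternating chain satisfies $S\le(1+1/\sqrt2)\,\Gamma(d)$. Hence, for every kernel,
\[
\E\sup_{t\in T}|X_t-X_{t_0}|\le3.25\,\Gamma(d).
\]
\end{theorem}
\begin{proof}[Proof sketch]
By the triangle inequality the two paths together cost at most $(2+\sqrt2)\Gamma(d)$. The complete proof is in Appendix~B.2.
\end{proof}

\subsection{Kernels}

Now let $T$ be a subset of Euclidean space, and let $\sigma,l>0$. For the RBF kernel $K(s,t)=\sigma^2\exp(-\|s-t\|^2/(2l^2))$, Liu and Kok define
\[
d'(s,t)=\big(2\sigma^2-2\sigma K(s,t)^{1/2}\big)^{1/2}.
\]
For the Mat\'ern kernel $K(s,t)=(1+x)e^{-x}$, where $x=\sqrt3\|s-t\|/l$, they define
\[
d''(s,t)=\big(2-2(1+x)(e^{-x}-\tfrac12)\big)^{1/2}.
\]

\subsection{Tighter Bounds}

We can now state the main theorem.

\begin{theorem}[Global Bound]\label{thm:main}
For every chain,
\begin{equation}\label{eq:main1}
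\E\sup_{t\in T}X_t\le\E\sup_{t\in T}|X_t-X_{t_0}|\le1.9\,S\le IS.
\end{equation}
Let $\rho=d'$ for the RBF kernel, and let $\rho=d''+\sqrt2-2$ or $\rho=d''$ for the Mat\'ern kernel. Then the alternating chain satisfies
\begin{equation}\label{eq:main2}
S\le(1+\sqrt2)\,\Gamma(\rho).
\end{equation}
Consequently, whether or not the sets $T_n$ are nested,
\begin{equation}\label{eq:main3}
\E\sup_{t\in T}|X_t-X_{t_0}|\le1.9\,(1+\sqrt2)\,\Gamma(\rho)\le I\,(1+\sqrt2)\,\Gamma(\rho).
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
The integrand in \eqref{eq:I} equals $1$ on $[0,1.9]$, and $d\le\sqrt2\,\rho$ for both kernels. The complete proof is in Appendix~B.3.
\end{proof}

This gives Theorem~5 of \citet{liu2025}. It also gives their Theorems~2--4, which have the larger constant $L=e^{9/2}$. Three points in their printed statements need comment.

\paragraph{The base point.} They add $X_{t_0}$ to the right-hand sides. As a random variable it is unbounded below, so it must be read as $\E X_{t_0}=0$. Their Appendix~B.2 makes the same identification.

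\paragraph{The RBF estimate for $S$.} They state \eqref{eq:main2} without restricting the chain, and argue for it with the nearest-point chain. The argument uses $d(s,u)^2\le d'(s,t)^2+d'(t,u)^2$, which fails for $u=t\ne s$ because $d'<d$ at distinct points. Appendix~A shows that \eqref{eq:main2} itself can fail for the nearest-point chain. For sets that are not nested, it can fail for every chain in the usual sense. A change of chain is therefore necessary. It weakens none of their bounds on the expected supremum, since \eqref{eq:main1} holds for all chains and \eqref{eq:main3} mentions none.

\paragraph{The Mat\'ern series.} Since $d''\ge1$, the series in $\Gamma(\rho)$ diverges as printed. The useful reading takes $T$ finite, with $T_n=T$ for $n>m$, and stops the series at $m$. We prove $d\le\rho$ pointwise, so this reading is covered. By \eqref{eq:usual} it is covered for the nearest-point chain too.

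\section{Comparison of Proofs}

Table~\ref{tab:compare} lists the steps of the two arguments. Talagrand's proof of the first step is already short, so the saving there lies mainly in the tools. We estimate the probability of no event, and the constant comes out in closed form. The larger saving is in the kernel bounds. One deterministic choice of parity replaces both three-point inequalities and the two further summations built on them.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Step & Liu and Kok, following Talagrand & This paper\\
\midrule
One link & Gaussian tail bound & $\E e^{ug}=e^{u^2/2}$\\
All links & good events for each $u$, union bound & one sum $W$, and $y\le e^{y-1}$\\
Expectation & truncate and integrate the tail & linearity\\
Cost of the chain & summed once for each kernel & summed once, then halved\\
RBF & three-point inequality (false) & $d\le\sqrt2\,d'$\\
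Mat\'ern & Chebyshev's sum and three-point inequalities & $d\le d''+\sqrt2-2$\\
\bottomrule
\end{tabular}
\caption{Steps in the two proofs of the global bound.}
\label{tab:compare}
\end{table}

\section{Conclusion}

The global bounds of Liu and Kok follow from one exponential sum and a chain that moves at every second level. The argument repairs the RBF case and lowers the generic constant from $(1+\sqrt2)I$ to $1.9(1+1/\sqrt2)$, a gain of at least $\sqrt2$. It also shows that neither kernel-specific bound improves on the estimate of $S$ in Theorem~\ref{thm:generic}, which holds for every kernel. Their local bound, a tail estimate for a single increment, and their experiments are separate matters that we have not addressed. We do not claim that our constants are optimal.

\appendix

\section{Chaining}

The two examples below explain the choice of chain in Theorem~\ref{thm:main}. They are not used in its proof. Both take the RBF kernel with $\sigma=1$.

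\subsection{An Example with Nested Sets}

Let $T=\{-1,0,2\}$, $T_0=\{2\}$, $T_1=\{-1,2\}$ and $T_n=T$ for $n\ge2$. As $l\to\infty$, we have $l\,d(s,t)\to|s-t|$ and $l\,d'(s,t)\to|s-t|/\sqrt2$. The nearest-point chain reaches $0$ along $2,-1,0$, so
\[
lS\to3\sqrt2+2,\qquad
l\,(1+\sqrt2)\,\Gamma(d')\to(1+\sqrt2)\,\frac{\max(3,\,2+\sqrt2)}{\sqrt2}=2\sqrt2+3 .
\]
The first limit is larger, so this chain violates \eqref{eq:main2} for large $l$. The alternating chain avoids the detour through $-1$ and has $lS\to3\sqrt2$.

\subsection{An Example without Nesting}

Let $T=\{t_0,t_1\}$, $T_1=\{t_1\}$ and $T_n=T$ for $n\ge2$. If $\pi_n(t_0)\in T_n$ for all $n$, then the chain of $t_0$ goes to $t_1$ at level $1$ and returns at a later level. Hence
\[
S\ge(\sqrt2+2)\,d(t_0,t_1)>(\sqrt2+2)\,d'(t_0,t_1)=(1+\sqrt2)\,\Gamma(d').
\]

\section{Proof of Theorems}

\subsection{Proof of Theorem 1}

We may assume $S<\infty$. Links of length zero vanish almost surely, and we discard them. For $n\ge1$, let $G_n$ be the set of standard normal variables
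\[
\pm\frac{X_{\pi_n(t)}-X_{\pi_{n-1}(t)}}{d(\pi_n(t),\pi_{n-1}(t))},\qquad t\in T,
\]
given by the remaining links. Each such link joins a point of $T_n$ to a point of $T_0\cup\dots\cup T_{n-1}$. This union has at most $N_n/2$ points, by induction from $1\le N_1/2$ and $N_n/2+N_n\le N_n^2/2=N_{n+1}/2$. Thus $|G_n|\le N_n^2$.

Put $a=\sqrt{\ln16}$ and $u_n=a2^{n/2}$, so that $e^{u_n^2/2}=N_n^2$. Then
\[
W=\sum_{n\ge1}2^{-n}\sum_{g\in G_n}e^{u_ng-u_n^2}
\qquad\text{satisfies}\qquad
\E W=\sum_{n\ge1}2^{-n}|G_n|\,e^{-u_n^2/2}\le1 .
\]
For $g\in G_n$, the inequality $y\le e^{y-1}$ gives $u_ng-u_n^2\le2^nW/e$. Dividing by $u_n$,
\[
g\le2^{n/2}\Big(a+\frac{W}{ea}\Big).
\]
Since $G_n$ contains both signs, almost surely every $t\in T$ satisfies
\[
|X_t-X_{t_0}|\le\sum_{n\ge1}|X_{\pi_n(t)}-X_{\pi_{n-1}(t)}|\le\Big(a+\frac{W}{ea}\Big)S .
\]
Take the supremum and then the expectation, and note that $a+1/(ea)<1.67+0.23=1.9$. \qed

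\subsection{Proof of Theorem 2}

Fix $t$. Write $p_n=p_n(t)$ and $r_n=d(t,T_n)$, and set $p_{-1}=t_0$ and $r_{-1}=r_0$. At each level $n\ge1$, one of the two paths pauses and the other goes from $p_{n-2}$ to $p_n$. Their costs therefore add up to
\[
\sum_{n\ge1}2^{n/2}d(p_n,p_{n-2})
\le\sum_{n\ge1}2^{n/2}(r_n+r_{n-2})
=(2+\sqrt2)\,r_0+3\sum_{n\ge1}2^{n/2}r_n
\le(2+\sqrt2)\,\Gamma(d).
\]
The cheaper path costs at most half of this. The second claim follows from Theorem~\ref{thm:chain}, since $1.9(1+1/\sqrt2)<3.25$. \qed

\subsection{Proof of Theorem 3}

For $0\le v\le1.9$ we have $q=16e^{-v^2}>0.4$. The first two terms of the series in \eqref{eq:I} then add up to $2q+2q^2>1$. Hence $I\ge1.9$, and \eqref{eq:main1} follows from Theorem~\ref{thm:chain} and $\E X_{t_0}=0$.

By Theorem~\ref{thm:generic}, \eqref{eq:main2} holds as soon as $d\le\sqrt2\,\rho$ pointwise. For the RBF kernel, put $z=\exp(-\|s-t\|^2/(4l^2))\le1$. Then
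\[
d^2=2\sigma^2(1-z^2)=(1+z)\,(d')^2\le2\,(d')^2 .
\]
For the Mat\'ern kernel, $d^2=2\int_0^xye^{-y}\,dy\le2x/e\le x$, so
\[
(d'')^2=d^2+1+x\ge2d^2+1\ge(d+1/\sqrt2)^2 .
\]
Since $1/\sqrt2>2-\sqrt2$, this gives $d\le d''+\sqrt2-2\le d''$. Thus \eqref{eq:main2} holds for both kernels. Combining it with \eqref{eq:main1} gives \eqref{eq:main3}. \qed

\end{document}
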